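# ON THE BACKWARD SELECTION OF NEARLY ORTHOGONAL REGRESSION VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backward elimination is considered for regression with normal errors and a large number $P$ of candidate variables. For every $\eta>0$ and all large $P$ we construct a design whose correlation matrix is within $\eta$ of the identity in operator norm, and on which the method, with probability close to one, discards one of two true variables of size $P^{1/2-\eta}$ standard errors. The exponent $1/2$ is best possible. Consequently, for asymptotically orthogonal triangular designs, the consistency of backward BIC proved by An and Gu extends in probability to $P=O(\log T)$, where $T$ is the sample size, but not to $P=(\log T)^{1+a}$ for any $a>0$. Forward BIC remains consistent there.

## § 1. Introduction

Consider the regression model

$$Y=X\alpha+\varepsilon,\qquad X=(x_1,\dots,x_P),\tag{1.1}$$

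with $T>P$ observations, nonrandom $X$ and independent $N(0,\sigma^2)$ errors. Let $I_p=\{i:\alpha_i\ne0\}$ have $p$ elements, and let $S(J)$ be the residual sum of squares for the variables in $J\subseteq J_P=\{1,\dots,P\}$. Put

$$\mathrm{BIC}(J)=\log S(J)+|J|T^{-1}\log T,\qquad \mathrm{AIC}(J)=\log S(J)+2|J|T^{-1}.\tag{1.2}$$

The BIC method minimizes the first criterion over all $J$. An and Gu [2] studied two cheaper searches. The *forward order* $M_0,M_1,\dots$ starts from $\emptyset$ and always adds the variable which lowers $S$ most. The *backward order* starts from $N_P=J_P$ and deletes one variable at a time, so that

$$S(N_{k-1})=\min_{j\in N_k}S(N_k\setminus\{j\}).\tag{1.3}$$

Minimizing BIC along these orders gives the $\mathrm{BIC}_1$ and $\mathrm{BIC}_2$ methods respectively, and $\mathrm{AIC}_2$ is defined likewise.

For fixed $P$, An and Gu proved that BIC and $\mathrm{BIC}_2$ are strongly consistent, and that $\mathrm{BIC}_1$ and $\mathrm{AIC}_2$ eventually keep every true variable. They gave an example where $\mathrm{BIC}_1$ is inconsistent, and left open the case where $P$ increases with $T$. To discuss that case, write

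$$R=\Big(\frac{x_i'x_j}{\|x_i\|\,\|x_j\|}\Big),\qquad \beta_i=\frac{\alpha_i\|x_i\|}{\sigma},\qquad \beta=\min_{i\in I_p}|\beta_i|.\tag{1.4}$$

Couvreur and Bresler [5] showed that the backward order finds $I_p$ when the noise is small enough. Ament and Gomes [1, Theorem 4.6] made the bound explicit. Applied to the projection of $\varepsilon$ on the column space, it shows that $\beta\ge C\sqrt P$ suffices for well-conditioned $R$. This bound allows adversarial noise. For normal noise and exactly orthogonal columns, $\beta\ge C\sqrt{\log P}$ suffices. One would expect the same when $R$ is close to the identity, as is true of the forward order for fixed $p$.

The closest lower bounds known to us concern post-selection inference. Berk et al. [4] showed that *some* submodel can shift a $t$-statistic by order $\sqrt P$. Bachoc, Blanchard and Neuvial [3] studied this shift under near-orthogonality. There the submodel may be chosen by inspecting the signs of the noise. Rule (1.3) uses only absolute $t$-values, so these results do not show that it ever visits such a submodel.

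We show that it can, however close $R$ is required to be to the identity. The deletion of one irrelevant variable starts a cascade of deletions of the same sign, which grows until it cancels a true coefficient of size $P^{1/2-\eta}$.

The theorems are in § 2, the example is constructed in § 3, and § 4 contains further remarks.

## § 2. Consistency and Inconsistency of the Methods

We allow $P$ and $X$ to depend on $T$, while $\sigma$, $p\ge1$ and the nonzero coefficients stay fixed. Matrix norms are operator norms, and $\mathrm{Id}$ is the identity.

**Definition.** An estimate $\hat I_p$ is *consistent* if $\Pr(\hat I_p=I_p)\to1$, and *overconsistent* if $\Pr(\hat I_p\supseteq I_p)\to1$.

These notions are weaker than the almost sure ones of [2], so our negative results apply to both. We use the conditions

$$\|R-\mathrm{Id}\|\to0,\tag{2.1}$$

$$\min_i\|x_i\|^2/\log T\to\infty,\tag{2.2}$$

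$$\max_i\|x_i\|^2=O(T),\qquad \max_{i,t}\,x_i^2(t)/\|x_i\|^2=O(T^{-1}\log T).\tag{2.3}$$

They are uniform, stronger forms of conditions (2.3)–(2.6) of [2]. The first theorem uses standard arguments and is included for comparison.

**Theorem 1.** Assume (2.1), (2.2) and $P\le T^{1/3}$. Then BIC and $\mathrm{BIC}_1$ are consistent. So is $\mathrm{BIC}_2$ if $\beta^2/P\to\infty$, and in particular if $P=O(\log T)$.

*Proof.* Rescale so that $\sigma=\|x_j\|=1$. Let $\Pi_J$ be the projection on the span of the columns in $J$. With probability tending to one, all $(x_j'\varepsilon)^2$ and $\{x_j'(\mathrm{Id}-\Pi_{I_p})\varepsilon\}^2$ are at most $0.7\log T$. Then, uniformly over $K\supseteq I_p$ with $e=|K\setminus I_p|$,

$$S(I_p)-S(K)\le0.8e\log T,\quad \|\Pi_K\varepsilon\|^2\le(e+p)\log T,\quad S(K)/T=1+o_p(1).$$

For $J\ne I_p$ and $K=J\cup I_p$ it follows that

$$T\{\mathrm{BIC}(J)-\mathrm{BIC}(I_p)\}\ge T\log\{S(J)/S(K)\}+(0.1e-|I_p\setminus J|)\log T.$$

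This is positive if $J\supset I_p$ or $e>10p$. Otherwise it is positive because $\{S(J)-S(K)\}^{1/2}\ge\beta/2-\|\Pi_K\varepsilon\|\ge\beta/3$. Hence BIC is consistent. It remains to show that the two orders pass through $I_p$.

Let $M\subsetneq I_p$, and let $v\ge\beta$ be the norm of the coefficients outside $M$. By (2.1), uniformly in $j\notin M$,

$$\{S(M)-S(M\cup\{j\})\}^{1/2}=|\alpha_j|+o(v).$$

Some missing coefficient is at least $v/\sqrt p$ in absolute value, so a true variable is added. Thus $M_p=I_p$.

Deleting an irrelevant variable from a set containing $I_p$ costs at most $\|\Pi_{J_P}\varepsilon\|^2=O_p(P)$. Deleting a true one costs at least $(\beta/2-\|\Pi_{J_P}\varepsilon\|)_+^2$. Thus $N_p=I_p$ with probability tending to one if $\beta^2/P\to\infty$. ∎

The last paragraph needs only $\|R-\mathrm{Id}\|\le1/2$. So the exponent $1/2$ in our main result cannot be increased.

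**Theorem 2.** Let $0<\eta<1/2$. For every $P\ge P_0(\eta)$ there is a $P\times P$ correlation matrix $R$ with $\|R-\mathrm{Id}\|\le\eta$ and the following property. Let $X$ be any design with this $R$, let $I_p=\{1,2\}$, and let

$$0<\beta_1,\beta_2\le P^{1/2-\eta}.$$

Then, with probability at least $1-\eta-2e^{-\beta^2/3}$, the backward order deletes $x_1$ or $x_2$ within its first $\eta P$ steps, and every step up to and including that one raises $S$ by at most $\eta\sigma^2$.

The proof is given in § 3.

**Theorem 3.** Let $a>0$, $P\ge(\log T)^{1+a}$ and $P=o(T)$. There are designs satisfying (2.1)–(2.3) such that, for $\alpha=(1,1,0,\dots,0)'$, both $\mathrm{BIC}_2$ and $\mathrm{AIC}_2$ omit a true variable with probability tending to one. In particular neither is overconsistent.

*Proof.* Let $\eta\to0$ so slowly that Theorem 2 applies and $P^\eta\to\infty$. Take $X=\sigma P^{1/2-\eta}QR^{1/2}$, where $Q$ has orthonormal columns. Then (2.1) and (2.2) hold. If $Q$ is uniformly distributed, each column of $X$ is uniform on a sphere. A union bound therefore provides a $Q$ satisfying (2.3).

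Since $\|X\alpha\|^2=o(P)$, we have $S(\emptyset)-S(J_P)=(1+o_p(1))\sigma^2P$. Also $S(J_P)=(1+o_p(1))\sigma^2T$. Hence

$$\max_J\{\log S(\emptyset)-\log S(J)\}\le(1+o_p(1))P/T.$$

By Theorem 2, with probability tending to one, every $N_k\supseteq I_p$ has $k\ge(1-\eta)P$. Its penalty in (1.2) is then at least $2(1-\eta)P/T$, so both criteria prefer $N_0=\emptyset$ to it. ∎

## § 3. The Example

The idea is as follows. Deleting a variable called a relay shifts the $t$-values of many variables called receivers. One fifth of them move by two units, and the rest by half a unit in the opposite direction. We let $m$ relays act on the same receivers through orthogonal patterns of this kind, which keeps the operator norm small. The greedy rule attends to the larger shifts first. So for a while only one tail of the receivers is deleted, and all $m$ relays produce a bias in the same direction. This amplifies the bias by a factor of order $\sqrt m$, and we repeat the amplification through many layers.

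We take $\sigma=1$ and divide the proof of Theorem 2 into seven steps.

### Step 1. General facts about the backward order

Let $Z$ be the least-squares estimate in the full model. Suppose that its covariance is $\Sigma=(X'X)^{-1}=\mathrm{Id}+A$, with $\|A\|\le1/2$. For a deleted set $D$, put

$$\rho_D=\Sigma_{DD}^{-1}Z_D,\quad\rho_{D^c}=0,\quad h=A\rho,\quad r=Z-h.$$

Then $\rho_j=r_j$ for $j\in D$, and $S(D^c)-S(J_P)=Z_D'\Sigma_{DD}^{-1}Z_D$. For $j\notin D$, $r_j$ is the current coefficient of $x_j$. Deleting it raises $S$ by $t_j^2$, where

$$t_j=r_j/s_j,\qquad s_j^2=\Sigma_{jj}-A_{jD}\Sigma_{DD}^{-1}A_{Dj}\in[1/2,3/2].\tag{3.1}$$

Note that $s_j$ does not increase as $D$ grows.

*State* $k$ is the situation after $k$ deletions, with deleted set $D_k$. Ties are broken by index. Put

$$\lambda_k=\min_{j\notin D_k}|t_j(k)|,\qquad\tau_k=\max_{i\le k}\lambda_i,\qquad \tau_{-1}=0.$$

The step from $k$ to $k+1$ changes $\rho$ by a vector $v$ with $v'\Sigma v=\lambda_k^2$, so $\|v\|\le2\lambda_k$. It changes a retained $r_j$ by $s_j\lambda_k$ times a partial correlation, up to sign. Since $s_j\lambda_k\le|r_j|$,

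$$\text{the coefficient of a retained variable never changes sign.}\tag{3.2}$$

This is an observation of Leamer [8].

Next, for distinct $j_1,\dots,j_e$, fixed states $k_1,\dots,k_e$ and Borel sets $I_1,\dots,I_e$,

$$\Pr\{j_i\notin D_{k_i},\ t_{j_i}(k_i)\in I_i\text{ for all }i\}\le\prod_i|I_i|.\tag{3.3}$$

Indeed, let $k_1$ be the largest of the states. On this event the run agrees, up to state $k_1$, with the run on the vector $Z$ with coordinate $j_1$ left out. That run determines $h_{j_1}$, $s_{j_1}$ and the other events. Given the other coordinates, $Z_{j_1}$ is normal with variance at least $1/2$, so $(Z_{j_1}-h_{j_1})/s_{j_1}$ has density below one. Integrating out $Z_{j_1}$ and using induction proves (3.3).

### Step 2. Construction of a chain

We fix, in this order, a number $0<\theta\le1/10$, a number $\delta>0$ sufficiently small in terms of $\theta$, and an integer $m\ge2$. Then we let $L\to\infty$. The positive constants $C,c_0$ and those in $O(\cdot)$ are absolute. In particular they do not depend on $m$. Put

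$$\kappa=\delta^2,\quad n=m\lceil\delta^{-20(L+1)}\rceil,\quad q=n^{20},\quad d=5^mq,$$

$$w=n^{-8},\qquad u=n^{-7},\qquad\nu=n^{-3/2}.$$

Let $n_0=n$ and $G_0=1$. For $\ell\ge1$ let $n_\ell=n^2m^{\ell-1}$ and $G_\ell=n_\ell/m$. Thus $G_\ell n_{\ell+1}=n_\ell^2$ for all $\ell\ge0$. With $\varphi$ the standard normal density, put

$$\psi(t)=\int_{-t}^tz^2\varphi(z)\,dz=\int_{-t}^t\varphi(z)\,dz-2t\varphi(t).$$

A *chain* consists of irrelevant variables arranged in layers $\ell=0,\dots,L$. Layer $\ell$ has $G_\ell$ groups. A group contains $m$ pairs $(a,a')$, except that the group of layer 0 contains only one. We call $a$ a *trigger* and $a'$ a *relay*.

Each group also contains $d$ *receivers*, divided into classes $c\in\{1,\dots,5\}^m$ of size $q$. Each pair of the group is assigned its own digit of $c$. Put $c(a)=2$ if that digit is 5, and $c(a)=-1/2$ otherwise. For uniformly distributed $c$, the $c(a)$ are independent with mean zero and variance one.

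The symmetric matrix $A$ is the sum of four matrices, whose nonzero entries are:

1. $\delta$ between $a$ and $a'$;
2. $\kappa c(a)/\sqrt d$ between $a'$ and each receiver of class $c$ in its group;
3. $\delta/(n_\ell\sqrt d)$ between each receiver of layer $\ell<L$ and each pair variable of layer $\ell+1$;
4. $\delta^2\psi(\theta)/n_\ell$ between any two pair variables of layer $\ell\ge1$, including the diagonal.

Their norms are at most $\delta,\kappa,\sqrt2\delta,2\delta^2$. Hence $\|A\|\le3\delta$.

In Steps 2–6 we run the backward order on one chain, with $Z\sim N(0,\mathrm{Id}+A)$. Let $\mu_\ell$ be $n_\ell^{-1}$ times the sum of $\rho_j$ over the pair variables of layer $\ell$, and let $\mu_{L+1}=0$. Define $\xi_0=0$ and

$$\xi_{\ell+1}=\frac{\delta}{n_\ell\sqrt d}\sum_{\text{receivers of layer }\ell}\rho_j+\delta^2\psi(\theta)\mu_{\ell+1},$$

$$b_\ell=\frac{\delta n_{\ell+1}}{n_\ell}\mu_{\ell+1},\qquad g_a=\frac\kappa{\sqrt d}\sum_cc(a)\sum_{j\in c}\rho_j.$$

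All members of a class $c$ have the same $h_j$, which we denote by $h_c$. In layer $\ell$,

$$h_a=\xi_\ell+\delta\rho_{a'},\quad h_{a'}=\xi_\ell+\delta\rho_a+g_a,\quad \sqrt d\,h_c=\kappa\sum_ac(a)\rho_{a'}+b_\ell.\tag{3.4}$$

By (3.1), $s_j-1$ is $O(m/d)$ for a receiver, $O(\delta^2)$ for a relay, and $O(n^{-2})$ for a trigger whose relay is retained.

Steps 3–6 prove the following statement.

**Proposition.** For large $L$, with probability at least $n^{-1.6}$, there is a state $k$ with $\tau_{k-1}\le2\theta$ and $|\xi_{L+1}(k)|\ge n^{-2}$.

### Step 3. The probabilistic estimates

Put

$$W_a(t)=\frac1{\sqrt d}\sum_cc(a)\sum_{j\in c}Z_j1\{|Z_j|\le t\},$$

$$V_\ell(t)=\frac\delta{n_\ell\sqrt d}\sum_{\text{receivers of layer }\ell}Z_j1\{|Z_j|\le t\}.$$

Let $W_a^*=\sup_t|W_a(t)|$ and $B_a=1+|Z_a|+|Z_{a'}|+W_a^*$. Call a pair *ready* if

$$W_a^*\le2,\qquad \theta(1+\delta/3)\le Z_{a'}\le\theta(1+2\delta/3).$$

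Call a pair variable $j$ *$z$-critical at $k$* if $j\notin D_k$, $\lambda_k\le2$ and $|t_j(k)|\le\lambda_k+z$.

With probability $1-o(\nu)$ all the following statements hold.

**(a)** For every class, every interval $I\subseteq[-2,2]$, and $f(z)=1$ or $f(z)=z$,

$$\Big|\sum_{j\in c}f(Z_j)1\{Z_j\in I\}-q\int_If\varphi\Big|\le n^{0.1}\big(1+\sqrt{q|I|}\big).$$

Also $|V_\ell(t)-V_\ell(t')|\le n^{-0.9}|t-t'|^{1/2}+\nu$ for $t,t'\in[0,2]$.

**(b)** Every $B_a$ is at most $n^{0.1}$, and $\sum_aB_a\le10n_\ell$ in layer $\ell$.

**(c)** For $\ell\ge1$, $z\ge\nu$ and every $k$, at most $Cn_\ell z$ variables of layer $\ell$ are $z$-critical at $k$. For all $k,k'$, at most $n_\ell\nu/m$ groups of layer $\ell$ contain two distinct variables which are $n^{-0.8}$-critical at $k$ and $k'$ respectively.

**(d)** For $\ell\ge1$ and every interval $I\subseteq[0,1]$ with $|I|\ge\nu$, at least $c_0\delta\theta n_\ell|I|$ ready pairs of layer $\ell$ have $Z_a\in I$.

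To prove this, note that the size of the chain is polynomial in $n$. We may therefore take union bounds over variables, states and polynomially fine grids of endpoints.

The receivers of one layer are independent standard normal variables, so (a) follows from Bernstein's inequality. Lévy's inequality, conditionally on the $|Z_j|$, gives $\Pr(W_a^*>z)\le2\Pr(|N(0,1)|>z)$. This yields the first part of (b).

Within a layer $\ell\ge1$, the fourth matrix amounts to adding one independent $N(0,\delta^2\psi(\theta)/n_\ell)$ variable to all pair variables. This shift is at most $n^{-1/2}$ in absolute value, except with exponentially small probability. Without it the groups are independent. Chebyshev's inequality gives the rest of (b), with total failure probability $O(m/n^2)$.

Given receivers with $W_a^*\le2$, the unshifted pair is normal with mean $(0,\kappa W_a(\infty))$ and covariance $\mathrm{Id}+O(\delta)$. Its density is thus bounded below on $[-1,2]^2$. Apply Chernoff's bound to the independent groups, each contributing at most $m$ pairs. Use the middle half of the relay interval and all trigger intervals in a grid, which absorbs the shift. Since $n_\ell\nu\ge\sqrt n$, this gives (d).

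Finally, suppose that any $e$ of $N$ events have joint probability at most $\pi^e$, and that $M\ge N\pi$. A union bound over sets of $\lceil6M\rceil$ events shows that at least $6M$ occur with probability at most $\exp(-M)$. Place $\lambda_k$ in a grid of mesh $\nu$ and use (3.3). We may take $N\pi=O(n_\ell z)$ in the first part of (c). In the second part we may take $N\pi=O(mn_\ell n^{-1.6})=o(n_\ell\nu/m)$. This proves (c).

The same density bound shows that the next event has probability at least $c_0\delta\theta\nu$.

**(e)** The pair of layer 0 is ready, and its trigger has $Z_a\in[\theta,\theta+\nu]$.

Hence (a)–(e) hold together with probability at least $n^{-1.6}$. We assume them in Steps 4–6, which are deterministic. In those steps we consider only states with $\tau_{k-1}\le1$.

### Step 4. The response of the receivers

For a function $f$ of the state, define its recent variation by

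$$f^\#(k)=\max\{|f(i)-f(k)|:i\le k,\ \tau_i\ge\tau_k-2w\}.$$

We claim that at every state $k$,

$$|h_c|\le w,\quad\tau_k\le\tau_{k-1}+4w,\quad|\mu_\ell|\le C,\quad|\xi_\ell|\le C\delta^2,\quad|\rho_a|+|\rho_{a'}|\le\sqrt n.\tag{3.5}$$

We also claim that, for $t\ge0$ with $|t-\tau_k|\le5u$,

$$|g_a-\kappa W_a(t)+\kappa^2\psi(t)\rho_{a'}|\le C\kappa^2\rho_{a'}^\#+\nu,\tag{3.6}$$

$$\big|\xi_{\ell+1}-V_\ell(t)-\delta^2\{\psi(\theta)-\psi(t)\}\mu_{\ell+1}\big|\le\frac{C\delta\kappa}{n_\ell}\sum_{a\text{ in layer }\ell}\rho_{a'}^\#+C\delta^2\mu_{\ell+1}^\#+\nu.\tag{3.7}$$

We use induction on $k$. Initially $\rho=0$, and one step moves $\rho$ by at most 2. So we may assume $|\rho_j|\le2\sqrt n$ for all pair variables up to state $k$. Then (3.4) gives $|h_c|\le w$. By (a), some receiver has $Z_j-\tau_{k-1}\in[3w/2,2w]$. It cannot have been deleted, so $\lambda_k\le\tau_{k-1}+4w$.

Put

$$f_c^\pm(k)=\max_{i\le k}\{\lambda_i\pm h_c(i)\},\qquad F_c=f_c^+-f_c^--2h_c.$$

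Both maxima are within $w$ of $\tau_k$, and are attained where $\lambda_i\ge\tau_k-2w$.

At state $i$ no retained variable has $|t_j|<\lambda_i$, and the next one deleted has $|t_j|=\lambda_i$. If $\tau_k\ge4w$, the intervals $h_c(i)\pm\lambda_i$ at the two maximizing states both contain zero. Hence the deleted members of $c$ are exactly those with $-f_c^-<Z_j<f_c^+$, apart from those within $O(m/d)$ of an endpoint. Now (a) and Taylor's formula give

$$\frac1{\sqrt d}\sum_{j\in c}\rho_j=\frac1{\sqrt d}\sum_{j\in c}Z_j1\{|Z_j|\le t\}+5^{-m}\sqrt d\,\{t\varphi(t)F_c-\psi(t)h_c\}+O(n^{-3}).\tag{3.8}$$

The largest errors here are $O(\sqrt q\,u^2)$ and $O(n^{0.1}\sqrt u)$. If $\tau_k<4w$, every term of (3.8) is $O(n^{-3})$, so it holds then too.

With $i$ ranging over the states in the definition of $f^\#(k)$,

$$F_c=\max_i\{\lambda_i+h_c(i)-h_c(k)\}-\max_i\{\lambda_i-h_c(i)+h_c(k)\}.$$

Thus $|F_c|\le2h_c^\#$. Moreover, changing the digit of $c$ assigned to $a$ changes $\sqrt dF_c$ by at most $5\kappa\rho_{a'}^\#$. Averaging over that digit first, we see that the average of $c(a)\sqrt dF_c$ is $O(\kappa\rho_{a'}^\#)$.

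By (3.4), the averages of $c(a)\sqrt d\,h_c$ and $\sqrt d\,h_c$ are $\kappa\rho_{a'}$ and $b_\ell$. Summing (3.8) with weights $\kappa c(a)$ gives (3.6). Summing it over a layer, and using $\delta G_\ell b_\ell/n_\ell=\delta^2\mu_{\ell+1}$, gives (3.7).

To close the induction, take maxima over the states up to $k$ and put

$$H_a=\max(|\rho_a|+|\rho_{a'}|),\quad H=\max_\ell n_\ell^{-1}\sum_{a\text{ in layer }\ell}H_a,\quad\Xi=\max_\ell\max|\xi_\ell|.$$

By (3.7) and (a), $\Xi\le C\delta^2H+o(1)$. By (3.4) and (3.6), $H_a\le B_a+2\Xi+C\delta H_a$. With (b), these give $H\le C$, $\Xi\le C\delta^2$ and $H_a\le\sqrt n$. This proves (3.5)–(3.7).

### Step 5. Bounds on oscillations

Fix a terminal state $K$. Let $k_i$ be the first state with $\tau_k\ge iu$, so that $\lambda_{k_i}=\tau_{k_i}$. Define the *windows*

$$\mathcal W_i=[k_i,k_{i+1}]\cap[0,K],$$

with $\mathcal W_i$ empty for $i<0$. A deletion *in* a window is a step between two of its states. Write osc for maximum minus minimum, and put

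$$\Omega_\ell=\Omega_\ell(K)=\max_i\operatorname{osc}_{\mathcal W_i}\xi_\ell.$$

On any interval of states, $\operatorname{osc}\rho_j\le\operatorname{osc}h_j+2\cdot1\{j\text{ is deleted there}\}$.

Consider a pair of layer $\ell$. Let $e=1$ if one of its members is deleted in $\mathcal W_{i-1}\cup\mathcal W_i$, and $e=0$ otherwise. Then

$$\operatorname{osc}_{\mathcal W_i}h_a+\operatorname{osc}_{\mathcal W_i}h_{a'}\le C(\Omega_\ell+\nu+\delta e).\tag{3.9}$$

To see this, extend $\mathcal W_i$ backwards to all states with $\tau_k\ge iu-2jw$, for $0\le j\le n/2$. Let $\omega_j$ be the left side of (3.9) on this extension. By (3.4), and (3.6) with $t=iu$,

$$\omega_j\le4\Omega_\ell+2\nu+C\delta(\omega_{j+1}+e).$$

The last $\omega_j$ is $O(\sqrt n)$, and $C\delta\le1/2$. Iteration gives (3.9).

Call a pair *busy* for $\mathcal W_i$ if one of its members is deleted in $\mathcal W_{i-2}\cup\mathcal W_{i-1}\cup\mathcal W_i$. We claim that

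$$\text{a busy pair has a }C(\Omega_\ell+\nu)\text{-critical member at one of }k_{i-3},\dots,k_i.\tag{3.10}$$

A pair has only two members. So for some $i'\in[i-3,i]$ it has a deletion in $\mathcal W_{i'}$ and none in $\mathcal W_{i'-1}$. Let $j$ be the first member deleted in $\mathcal W_{i'}$, and let $K'$ be the state just before this deletion. Apply (3.9) with terminal state $K'$, so that $e=0$. Since $s_j$ does not increase,

$$|t_j(k_{i'})|\le\lambda_{K'}+C(\Omega_\ell+\nu)\le\lambda_{k_{i'}}+u+C(\Omega_\ell+\nu).$$

This proves (3.10).

From (c), (3.9) and (3.10) we obtain, for $\ell\ge1$,

$$\sum_{\text{pair variables of layer }\ell}\operatorname{osc}_{\mathcal W_{i-1}\cup\mathcal W_i}\rho_j\le Cn_\ell(\Omega_\ell+\nu).\tag{3.11}$$

For layer 0 this sum is at most $C$, and it is zero if its pair is still retained at $K$.

Now (3.7) with $t=iu$ gives

$$\Omega_{\ell+1}\le C\delta\kappa\,\Omega_\ell+C\delta^2\Omega_{\ell+1}+C\nu.$$

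For $\ell=0$, the $\Omega_\ell$ on the right is to be replaced by $1/n$, or by zero if the pair is still retained. Since $\delta$ is small, for $1\le\ell\le L+1$ we obtain

$$\Omega_\ell\le C\delta\kappa/n\ \text{ always},\qquad\Omega_\ell\le C\nu\ \text{ while the pair of layer 0 is retained}.\tag{3.12}$$

### Step 6. The cascade

While a relay is retained, (3.6) gives $g_a=\kappa W_a(t)+O(\nu)$. Hence the retained relay of a ready pair satisfies

$$\begin{aligned}&t_{a'}>\theta(1+\delta/4)&&\text{if }a\text{ is retained},\\&0<t_{a'}<\theta(1-\delta/5)&&\text{if }\rho_a=\theta+O(\delta^2).\end{aligned}\tag{3.13}$$

By (e), the trigger of layer 0 is therefore deleted before its relay. Let $K_0$ be the state just before this deletion. Then

$$\tau:=\tau_{K_0}=\lambda_{K_0}=Z_a\in[\theta,\theta+\nu].$$

For $k\le K_0$, the right side of (3.7) is $O(\nu)$, by (3.11) and (3.12). Take $t=\tau_k$, and use (a) and $|\mu_\ell|\le C$. This gives

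$$|\xi_\ell(k)-\xi_\ell(K_0)|\le(\tau-\tau_k)/2+C\nu\qquad(k\le K_0).\tag{3.14}$$

The fourth matrix of Step 2 was included to obtain this inequality.

Put $y=\kappa\theta/\sqrt d$, and let $K_1$ be the first state after $K_0$ with $\lambda_k\ge\tau-y$. It exists, because receivers with $Z_j>1$ cannot be deleted before it. We call the steps from $K_0$ to $K_1$ the *cascade*. They lie in one window $\mathcal W_i$, and "busy" now refers to this window with $K=K_1$. Write $\Delta f(k)=f(k)-f(K_0)$.

A relay deleted in the cascade has $|t_{a'}|\ge\tau$ at $K_0$ and $|t_{a'}|\le\tau$ at its deletion. By (3.9), either $r_{a'}=\theta+O(\delta)$ throughout the cascade, or $r_{a'}=-\theta+O(\delta)$ throughout. In the second case we call the relay *wrong*. A group is *good* if it has at most one busy pair and no wrong relay.

*(i) A good group responds with one sign.* On $\mathcal W_{i-1}\cup\mathcal W_i$, a pair which is not busy has $\operatorname{osc}\rho_{a'}=O(1/n)$. Also $\operatorname{osc}b_\ell=O(\delta^2\kappa)$ there, by (3.11), (3.12) and $n_{\ell+1}/n_\ell\le n$. So in a good group, for $K_0\le k\le K_1$,

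$$\Delta h_c(k)=y\big[c(a)\,1\{a'\in D_k\setminus D_{K_0}\}+O(\delta/\theta)\big].\tag{3.15}$$

Here $(a,a')$ is the busy pair. If there is none, the first term is absent.

A receiver deleted in the cascade has $|t_j|\ge\tau$ at $K_0$ and $|t_j|<\tau-y$ at its deletion. Thus $Z_j=\pm\theta+o(1)$, and $\pm\Delta h_c\ge y-O(m/d)$ at its deletion, with the same sign. Since $c(a)\ge-1/2$, only the plus sign occurs in a good group.

Suppose a relay $a'$ of a good group is deleted in the cascade, and let $c(a)=2$. Then $\Delta h_c(K_1)\ge1.9y$. Before the cascade $\rho_{a'}=0$, so the oscillation bounds above also give

$$f_c^+(K_0)\le\tau+h_c(K_0)+0.1y.$$

Every member of $c$ with $Z_j-\tau-h_c(K_0)\in[0.2y,0.8y]$ is therefore retained at $K_0$ and deleted by $K_1$. By (a), the group loses at least $c_0\kappa\theta\sqrt d$ receivers in the cascade.

In any group with $e\ge1$ busy pairs, $|\Delta h_c|\le Ce\kappa/\sqrt d$. By (a), such a group loses at most $Ce\kappa\sqrt d$ receivers.

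*(ii) Transmission to the next layer.* Put

$$U_\ell^\pm(k)=\frac{\delta}{n_\ell\sqrt d}\sum|Z_j|,$$

summed over the receivers of layer $\ell$ in $D_k\setminus D_{K_0}$ with $\pm Z_j>0$. Both quantities are nondecreasing in $k$.

In every class, the receivers deleted before the cascade number $q\int_{-\tau}^\tau\varphi+O(qw)$, and each has $\Delta\rho_j=-\Delta h_c$. The average of $\sqrt d\,\Delta h_c$ is $\Delta b_\ell$. Consequently

$$\Delta\xi_{\ell+1}=U_\ell^+-U_\ell^-+O(\delta^2|\Delta\mu_{\ell+1}|+\nu).$$

Let $\Lambda(k)$ be the maximum of $|\Delta\xi_{\ell+1}|$ on $[K_0,k]$. By (3.12), $\Omega_{\ell+1}(k)\le2\Lambda(k)+C\nu$. By (3.11), $|\Delta\mu_{\ell+1}|\le C(\Lambda(k)+\nu)$ on $[K_0,k]$. Hence $\Lambda\le2(U_\ell^++U_\ell^-)+C\nu$, and so

$$\Delta\xi_{\ell+1}\ge\tfrac12U_\ell^+-2U_\ell^--C\nu.\tag{3.16}$$

*(iii) Wrong relays are rare.* Let $E_\ell\ge0$ be the maximum of $-\Delta\xi_\ell$ in the cascade. Just before a wrong relay is deleted,

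$$\Delta h_{a'}=\Delta\xi_\ell+\delta\Delta\rho_a+O(\nu).$$

If its trigger is still retained, then $\Delta\rho_a=0$. If the trigger was deleted before the cascade, then $\Delta\rho_a=-\Delta\xi_\ell$. If it was deleted in the cascade with $r_a>0$, then $\Delta\rho_a=\tau+O(1/n)>0$. In these three cases $\Delta h_{a'}\ge-E_\ell-C\nu$, so the relay was $C(E_\ell+\nu)$-critical at $K_0$.

In the remaining case the trigger was deleted in the cascade with $r_a<0$, at a state where $\Delta h_a=\Delta\xi_\ell\ge-E_\ell$. Then the trigger was $C(E_\ell+\nu)$-critical at $K_0$.

By (c), layer $\ell\ge1$ thus has at most $Cn_\ell(E_\ell+\nu)$ wrong relays. By (c), (3.10) and (3.12), at most $16n_\ell\nu/m$ of its groups have two or more busy pairs. The group of layer 0 is good, by (3.13). Part (i) now gives

$$U_\ell^-\le C\delta\kappa(E_\ell+\nu).$$

By (3.16), $E_{\ell+1}\le E_\ell/2+C\nu$. Hence $E_\ell\le C\nu$ and $U_\ell^-\le C\nu$ in all layers.

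*(iv) The cascade reaches the last layer.* Put $\Delta_\ell=\Delta\xi_\ell(K_1)$. Let $n_\ell^*$ be the number of good groups of layer $\ell$ which lose a relay in the cascade. By (i)–(iii),

$$\Delta_{\ell+1}\ge c_0\delta\kappa\theta^2n_\ell^*/n_\ell-C\nu.\tag{3.17}$$

By (3.13) we have $n_0^*=1$, so $\Delta_1\ge\delta^5/n$.

Suppose that $1\le\ell\le L$ and $\Delta_\ell\ge\delta^{5\ell}/n$. By the choice of $n$, this is at least $n^{-5/4}$, which is of larger order than $\nu$. Consider a ready pair of layer $\ell$ with

$$Z_a-\tau-\xi_\ell(K_0)\in[\Delta_\ell/3,\ 2\Delta_\ell/3].$$

By (3.13) and (3.14), both members are retained at $K_0$.

Suppose its relay were still retained at $K_1$. If the trigger were also retained, then $0<t_a\le\tau-\Delta_\ell/3+O(n^{-2})<\tau-y$. If the trigger were deleted, then $\rho_a=\theta+O(1/n)$, and (3.13) would give $0<t_{a'}<\tau-y$. Both contradict the definition of $K_1$. So the relay is deleted in the cascade.

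By (d) there are at least $c_0\delta\theta n_\ell\Delta_\ell$ such pairs. By (iii), at most $Cn_\ell\nu$ of them lie outside good groups. The others lie in distinct groups, since they are busy. Thus (3.17) gives

$$\Delta_{\ell+1}\ge c_0\delta^4\theta^3\Delta_\ell-C\nu\ge\delta^5\Delta_\ell.$$

By induction, $\Delta_{L+1}\ge n^{-5/4}$. Therefore $|\xi_{L+1}|\ge n^{-2}$ at $K_0$ or at $K_1$, which proves the Proposition.

### Step 7. Adding the true variables

Given $\eta$, choose $\theta$ small and then $\delta$ small. Choose $m$ so large that

$$\zeta:=20\log(1/\delta)/\log m\le\eta/40.$$

For large $P$, let $L$ be the largest integer with $m^Ln^{25}\le P$, and put $\gamma=m^{L/2}n^{-2}$. Then

$$\frac{\log\gamma}{\log P}\to\frac{1/2-2\zeta}{1+25\zeta}>\frac12-\frac\eta2.\tag{3.18}$$

Take $n^2$ mutually uncorrelated chains and the two true variables $1,2$. Their total size is less than $m^Ln^{25}$. Fill up to $P$ with irrelevant variables whose rows of $A$ are zero. For every receiver $j$ in the last layer of a chain, put

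$$A_{1j}=-A_{2j}=\delta/(n\sqrt{G_Ld}),$$

symmetrically. The other entries of these two rows are zero.

Then $\|A\|\le5\delta$. Let $R$ be $(\mathrm{Id}+A)^{-1}$ rescaled to unit diagonal, so that $\|R-\mathrm{Id}\|\le C\delta\le\eta$. Rescaling columns changes neither the backward order nor the $\beta_i$. We may therefore assume $X'X=(\mathrm{Id}+A)^{-1}$.

Until a true variable is deleted, the run agrees with the run on the irrelevant coordinates of $Z$ alone. In the latter run each chain evolves as it would by itself, and

$$h_1=-h_2=m^{L/2}\sum_{\text{chains}}\xi_{L+1}.$$

For each chain, form the vector of the values $m^{L/2}\xi_{L+1}(k)$ over the states of this run with $\tau_{k-1}\le2\theta$. These states include every state of the chain that it reaches by deletions with $|t_j|\le2\theta$. The chains are independent. So by the Proposition, with probability tending to one, at least $n^{0.3}$ of the vectors have maximum norm at least $\gamma$.

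Changing the sign of $Z$ in one chain preserves the law of the irrelevant coordinates and their order of deletion. It changes the sign of that chain's vector.

We now use Kleitman's theorem [6] (see also [7]). If $N$ vectors in a normed space have norm at least $\gamma$, then at most $\binom N{\lfloor N/2\rfloor}$ of their $2^N$ signed sums lie in any open ball of radius $\gamma$. Conditioning on the chains up to sign, we conclude that

$$\Pr\{|h_1(k)|\ge\gamma\text{ for some }k\text{ with }\tau_{k-1}\le2\theta\}\to1.\tag{3.19}$$

For $i=1,2$, $Z_i$ has variance one and mean $(1+O(\delta))\beta_i$. By (3.18), $0<Z_1,Z_2<\gamma$ with probability at least $1-2e^{-\beta^2/3}-o(1)$. If both true variables were retained at the state in (3.19), one of

$$r_1=Z_1-h_1,\qquad r_2=Z_2+h_1$$

would have changed sign, contrary to (3.2). So one of them is deleted earlier. Every step up to and including that deletion costs at most $4\theta^2\le\eta$.

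Finally, let $D$ be the set deleted before it. Then

$$\|Z_D\|^2\le2Z_D'\Sigma_{DD}^{-1}Z_D\le8\theta^2|D|.$$

Hence at least half of the members of $D$ have $|Z_j|\le4\theta$. By (3.3) at state 0 and the counting bound of Step 3, there are at most $C\theta P$ such variables, with probability tending to one. For small $\theta$ this gives $|D|+1\le\eta P$. The proof of Theorem 2 is complete. ∎

## § 4. Some Further Discussions

For fixed $P$, the results of [2] favour the backward order. For designs satisfying (2.1)–(2.3) with $(\log T)^{1+a}\le P\le T^{1/3}$, Theorems 1 and 3 reverse the comparison: $\mathrm{BIC}_1$ is always consistent, while $\mathrm{BIC}_2$ need not even be overconsistent. No other penalty or stopping rule can restore consistency in the example, since $I_p$ does not occur in the backward order at all.

Normality is not needed in Theorem 3. Let the errors be i.i.d. from any fixed law with mean zero and variance $\sigma^2>0$, and take $Q$ uniformly distributed in its proof. Then $Q'\varepsilon$ is spherically symmetric. It can be written as a standard normal vector times a random factor tending to $\sigma$ in probability. Dividing $Y$ by this factor leaves the order unchanged and gives the irrelevant coordinates of $Z$ exactly the law used in § 3. The event $0<Z_1,Z_2<\gamma$ still has probability tending to one, and the estimates of $S(\emptyset)$ and $S(J_P)$ remain valid. By Fubini's theorem the conclusion holds for some nonrandom $Q$ satisfying (2.3).

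The example is asymptotic. The number $P_0(\eta)$ is far too large for simulation, the convergence in (2.1) is slow, and nothing is claimed about typical designs. We have determined the exponent, but we do not know whether $P^{1/2-\eta}$ in Theorem 2 can be replaced by $c(\eta)\sqrt P$. If it can, then $P=O(\log T)$ is exactly the range in which $\mathrm{BIC}_2$ is consistent for all such designs.
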